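\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\titleformat{\section}[block]{\large\scshape\filcenter}{\thesection.}{0.5ex}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5ex}{}[.]

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bX}{\mathbf{X}}
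\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\vp}{{\vec p}\,{}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sym}{\mathfrak{s}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\range}[1]{\mathcal{R}(#1)}
\newcommand{\nulls}[1]{\mathcal{N}(#1)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\defect}{def}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Generic local recovery with deep neural network coders\\ for non-injective linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{\textit{Mathematics Subject Classification}: 65J22, 47J07, 68T07}
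\footnotetext{\textit{Keywords}: Gauss-Newton method, incomplete data, identifiability, neural networks}}

\begin{abstract}
Neural network coders are meant to compensate for missing data in inverse problems.
We consider an arbitrary bounded linear operator of infinite rank on $L^2([0,1]^n)$, with no assumption on its nullspace.
The networks have at least two hidden layers. The first consists of at least $n+1$ sigmoid or tanh neurons, and the others have analytic non-polynomial activation functions.
We prove that almost every such network is locally determined by its data, up to an additive constant and a rotation which preserves a finite-codimensional space of measurements.
The Gauss-Newton method recovers it locally and quadratically, up to the same ambiguity.
Operators of finite rank are covered if their effective rank exceeds a polynomial in the number of parameters.
In particular, one X-ray projection suffices for generic local recovery, and so does one arbitrary non-constant boundary voltage in the nonlinear conductivity problem.
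For shallow networks the theorem is false.
\end{abstract}

\section{Introduction}
Our subject is the \emph{linear operator equation}
\begin{equation}\label{eq:ip}
F\bx=\by
\end{equation}
for an image $\bx$ on the cube $\Omega=[0,1]^n$. If $\bx$ is produced by a neural network $\Psi$ with parameters $\vp\in\R^{n_*}$, then \eqref{eq:ip} turns into the \emph{coded equation}
\begin{equation}\label{eq:coded}
N(\vp):=F\Psi(\vp)=\by .
\end{equation}
Scherzer, Hofmann and Nashed \cite{SchHofNas23} analyzed the Gauss-Newton method for \eqref{eq:coded} under three assumptions: the network is shallow, its partial derivatives are linearly independent (which they left as a conjecture), and $F$ is injective.

The first two points are now understood. Linear independence for irreducible shallow networks follows from a theorem of Fukumizu \cite{Fuk96}; see also \cite{BioGonMarPic26}. Grohs and Tr\"odler \cite{GroTro26} proved it for deep tanh networks, whose identifiability from the whole function goes back to \cite{Fef94,VlaBol21}. The third assumption excludes the problems with incomplete data, in which a coder is needed most. For these one has to know whether the derivatives of the network remain independent \emph{after $F$ has been applied}. In other words, one has to determine
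\begin{equation}\label{eq:intersection}
\nulls{F}\cap\range{\Psi'(\vp)} ,
\end{equation}
the intersection of the nullspace of $F$ with the range of the linearized coder. The results on this question that we know of are of three kinds.
\begin{itemize}
\item \emph{Random or generic measurements.} Gaussian measurements are used in \cite{BorJalPriDim17}. For analytic models, $2n_*+1$ generic measurements from a separating family give uniqueness \cite{Son02,AlbPolSanSan26}, and in the conductivity problem one random current is enough \cite{Single26}. Stability and local convergence of the Gauss-Newton method for deep tanh networks are proved in \cite{GroTro26} for almost every choice of $2n_*+1$ sample points.
\item \emph{Discretizations of an injective problem.} Stability on a finite-dimensional manifold persists if the data are discretized finely enough \cite{AlbArrSan23}.
\item \emph{A special operator with a matching architecture.} An example is the recovery of certain shallow networks with Fourier features from low-pass Fourier data \cite{NajOng24}.
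\end{itemize}
In applications $F$ is prescribed by the device. It is not generic, and it need not approximate any injective operator.

In this paper $F$ is fixed and arbitrary. Let $\Psi$ be a \emph{deep coder} (Definition~\ref{de:coder}), for instance a tanh network with at least two hidden layers and at least $n+1$ neurons in the first one. Let $F$ be any bounded operator of infinite rank on $L^2(\Omega)$. Our main result, Theorem~\ref{th:main}, says that for almost every $\vp$
\begin{equation*}
\nulls{F}\cap\range{\Psi'(\vp)}\subseteq\set{c+\xi\cdot\nabla\Psi(\vp):\ c\in\R,\ \xi\in\sym}.
\end{equation*}
Here $\sym$ is a space of infinitesimal rotations, in suitable affine coordinates, which leave a finite-codimensional space of measurements invariant. However large the nullspace and the network are, at most $1+n(n-1)/2$ directions are lost. None is lost if $F$ has no such symmetry and does not annihilate the constants. We also prove the following.
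\begin{itemize}
\item Infinite rank can be replaced by an \emph{effective rank} (Definition~\ref{de:rank}) of at least $C_n n_*^{(n+1)(n+2)}$. For $n=1$ and $F1\neq0$, any $n_*$ independent measurements suffice (Theorem~\ref{th:1d}).
\item For almost every coded image the Gauss-Newton method converges locally and quadratically to that image, up to the ambiguity above. Noise of size $\delta$ causes an error $O(\delta)$ (Theorem~\ref{th:conv}).
\item If there is no ambiguity, then the result carries over to analytic nonlinear operators with linearization $F$ (Corollary~\ref{co:nonlinear}).
\item The theorem fails for the shallow coders of \cite{SchHofNas23}, which can lose one direction per neuron (Example~\ref{ex:shallow}).
\end{itemize}
The conclusions are local and hold for almost every parameter. Neither restriction can be dropped (Remark~\ref{re:limits}). We do not estimate the stability constants.

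The paper is organized as follows. Section~\ref{sec:op} introduces the effective rank and the symmetries of $F$. Section~\ref{sec:gn} recalls the Gauss-Newton method at points of constant rank. Section~\ref{sec:nn} determines \eqref{eq:intersection} and derives the convergence results.

\section{Decompositions with a non-injective linear part}\label{sec:op}
In the terminology of \cite{SchHofNas23}, equation \eqref{eq:coded} belongs to the second decomposition case. This section concerns its linear factor. We take $\bX=C(\Omega)$ as image space and a real Hilbert space $\bY$ as data space, and $F:\bX\to\bY$ is linear and bounded. This includes all bounded operators on $L^2(\Omega)$.

\begin{notation}[Measurements]
The \emph{measurements} of $F$ are the functionals $\langle F\,\cdot\,,\by\rangle$ with $\by\in\bY$. They form a linear space $V_F$ of finite signed measures on $\Omega$, of dimension $\rank F$. The letter $V$ denotes a linear space of such measures. A measure $\mu$ is determined by its Laplace transform
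\[
\hat\mu(\zeta)=\int e^{\zeta\cdot x}\,d\mu(x),\qquad \zeta\in\C^n,
\]
which is entire and of exponential type. By $\cP_d$ we denote the real polynomials of degree less than $d$, so that $\cP_0=\set0$. Analytic means real analytic. We often use that a matrix with finitely many columns, which depends analytically on a point of a Euclidean space, attains its maximal rank on an open set of full measure.
\end{notation}

\begin{definition}[Effective rank]\label{de:rank}
For $\omega\in\R^n$ let $\omega_\#\mu$ be the image of $\mu$ under $x\mapsto\omega\cdot x$. With $\ell$ running through the non-zero affine functions, put
\[
r_1(V)=\min_{\ell}\dim\set{\ell\mu:\mu\in V},\qquad
r_2(V)=\sup_{\omega}\dim\set{\omega_\#\mu:\mu\in V}.
\]
The \emph{effective rank} of $V$ is $r(V)=\min\set{r_1(V),r_2(V)}$, and $r(F):=r(V_F)$.
\end{definition}
Thus $r_1$ discounts the measurements taken within one hyperplane, and $r_2$ is the rank on ridge functions of the best direction. If $V'\subseteq V$ has codimension $k$, then $r(V')\geq r(V)-k$.

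\begin{lemma}\label{le:infinite}
If $F$ has infinite rank and all its measurements have densities in $L^1(\Omega)$, then $r(F)=\infty$. This applies to every bounded operator of infinite rank on $L^2(\Omega)$.
\end{lemma}
\begin{proof}
Multiplication by $\ell$ is injective on $L^1(\Omega)$, so $r_1=\infty$. Vanishing of $\hat\mu$ to a given order at $0$ imposes finitely many linear conditions. Hence for every $k$ there are non-zero $\mu_1,\dots,\mu_k\in V_F$ whose transforms have different orders at $0$. Choose $\omega$ at which none of their lowest homogeneous Taylor terms vanishes. Then the functions $s\mapsto\hat\mu_i(s\omega)$ are linearly independent. They are the transforms of the measures $\omega_\#\mu_i$.
\end{proof}

\begin{definition}[Symmetries]\label{de:sym}
Let $\sym(V)$ be the linear space of affine vector fields $\xi(x)=Ax+b$ with
\[
\int\xi\cdot\nabla u\,d\mu=0\quad\text{for all }u\in C^1(\R^n),\ \mu\in V .
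\]
Equivalently, the flow of $\xi$ preserves every $\mu\in V$. We call $F$ \emph{$M$-asymmetric} if $\sym(V)=\set0$ for all subspaces $V\subseteq V_F$ of codimension less than $M$. We call it \emph{asymmetric} if this holds for every $M$.
\end{definition}

\begin{lemma}\label{le:rot}
Let $r_1(V)\geq1$. Then there are affine coordinates in which every $\xi\in\sym(V)$ is linear and skew-symmetric. In particular $\dim\sym(V)\leq n(n-1)/2$, and $\xi$ is determined by its linear part $A$.
\end{lemma}
\begin{proof}
There are finitely many $\mu_i\in V$ such that $\sum_i|\mu_i|$ is not concentrated on a hyperplane. The flow of $\xi$ preserves this positive measure. It therefore preserves its barycenter $x_0$ and its covariance matrix $\Sigma$, which is positive definite. Use the coordinates $\Sigma^{-1/2}(x-x_0)$.
\end{proof}
The word \emph{rotation} always refers to these coordinates. The next lemma recognizes symmetries from the Laplace transforms.

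\begin{lemma}\label{le:poly}
Let $r_1(V)\geq1$. Let $X$ be an affine vector field on $\R^n$ and $R$ a real polynomial such that
\begin{equation}\label{eq:XR}
X\cdot\nabla\hat\mu=R\,\hat\mu\quad\text{for all }\mu\in V .
\end{equation}
\begin{enumerate}
\item If $X$ is constant, then $X=0$.
\item If $X(\zeta)=A^T\zeta$, then $A$ is the linear part of an element of $\sym(V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Theta_s$ be the flow of $X$, which consists of affine maps, and let $0\neq\mu\in V$. Integration of \eqref{eq:XR} gives
\begin{equation}\label{eq:flow}
\hat\mu\circ\Theta_s=e^{P_s}\hat\mu\ \text{ on }\C^n,\qquad P_s=\int_0^sR\circ\Theta_{s'}\,ds' .
\end{equation}
Restrict to a complex line on which $\hat\mu\not\equiv0$ and on which the polynomial $P_s$ keeps its degree. There $\hat\mu\circ\Theta_s$ and $\hat\mu$ are of exponential type and have the same zeros. Hadamard's factorization theorem gives $\deg P_s\leq1$. Differentiating at $s=0$, we find $R(\zeta)=-\gamma-b\cdot\zeta$ with $\gamma\in\R$ and $b\in\R^n$.

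(i) Let $X\equiv y$. By \eqref{eq:flow} with $s=1$, the measure $e^{y\cdot x}\mu$ is a positive multiple of the translate of $\mu$ by $-b$. The support of $\mu$ is compact, so $b=0$. Now \eqref{eq:XR} says that $(\gamma+y\cdot x)\mu=0$ for all $\mu\in V$. Since $r_1(V)\geq1$, we get $y=0$.

(ii) Here \eqref{eq:flow} says that the flow of $Ax+b$ at time $s$ maps $\mu$ to $e^{-\gamma s}\mu$. A homeomorphism preserves the total variation norm, so $\gamma=0$.
\end{proof}

\begin{example}[One X-ray projection]\label{ex:xray}
Let $n\geq2$. Fix a direction and a non-empty open set of lines of that direction which meet the interior of $\Omega$. The set may be arbitrarily small. Let $F$ integrate over these lines. Then $F$ is bounded between the $L^2$-spaces, $F1\neq0$ and $r(F)=\infty$.

Moreover, $F$ is asymmetric. Let $V\subseteq V_F$ have finite codimension, let $\xi\in\sym(V)$, and let $x$ be an interior point of $\Omega$ on one of the lines, say $\Lambda$. For each small $\ve>0$ the space $V$ contains a non-zero measure supported within distance $\ve$ of $\Lambda$. Its support is invariant under the flow of $\xi$ and contains a point within distance $\ve$ of $x$. Letting $\ve\to0$, we see that the orbit of $x$ lies in $\Lambda$. By Lemma~\ref{le:rot} a non-constant orbit lies on an ellipsoid, which meets $\Lambda$ in at most two points. Hence $\xi$ vanishes on an open set, and $\xi=0$.
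\end{example}

\begin{example}[One boundary voltage]\label{ex:eit}
Let $n\geq2$ and let $\varphi\in H^{1/2}(\partial\Omega)$ be non-constant. For $f\in\bX$ let $u$ solve $\nabla\cdot(e^f\nabla u)=0$ with $u|_{\partial\Omega}=\varphi$, and let $\mathcal F(f)\in H^{-1/2}(\partial\Omega)$ be the boundary current. The operator $\mathcal F$ is analytic. The measurements of $F=\mathcal F'(0)$ have the densities $\nabla u_0\cdot\nabla v$, where $u_0$ is the harmonic extension of $\varphi$ and $v\in H^1(\Omega)$ is harmonic.

The choice $v=u_0$ gives $F1\neq0$. The vectors $\zeta\in\C^n$ with $\zeta\cdot\zeta=0$ span $\C^n$, so one of them satisfies $\zeta\cdot\nabla u_0\not\equiv0$. The real and imaginary parts of $v=e^{k\zeta\cdot x}$, $k\in\N$, then show that $F$ has infinite rank. Thus $r(F)=\infty$. Every non-zero density is analytic in the interior and hence has support $\Omega$. Only finitely many affine maps preserve the cube, so $F$ is asymmetric.
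\end{example}

\section{The Gauss-Newton method at points of constant rank}\label{sec:gn}
Given data with $\norm{\by^\delta-\by}_\bY\leq\delta$, we consider the iteration
\begin{equation}\label{eq:gn}
\vp^{k+1}=\vp^k-N'(\vp^k)^\dagger\bigl(N(\vp^k)-\by^\delta\bigr),\qquad k\in\N_0,
\end{equation}
where $N'(\vp)^\dagger$ is the Moore-Penrose inverse. The analysis in \cite{SchHofNas23} uses $F^{-1}$, which is not available here. We use instead a constant rank argument of classical type (compare \cite{Ben66,DeuHei79,NasChe93}), and include it for completeness.

\begin{theorem}\label{th:gn}
Let $N:\R^{n_*}\to\bY$ be smooth, let $N'$ have constant rank near $\vp^\dagger$, and let $\by=N(\vp^\dagger)$. There are arbitrarily small neighborhoods of $\vp^\dagger$ in which the solutions of $N(\vp)=\by$ form a connected submanifold $\cS$. For each of them there are $C,\rho,\delta_0>0$ such that the following holds whenever $\|\vp^0-\vp^\dagger\|\leq\rho$.
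\begin{enumerate}
\item For $\delta=0$ the iterates \eqref{eq:gn} converge quadratically to a point of $\cS$.
\item For $0<\delta\leq\delta_0$ and $k_*=\lceil\log_2\log_2(1/\delta)\rceil$ we have $\dist(\vp^{k_*},\cS)\leq C\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\range{N'(\vp^\dagger)}$. Near $\vp^\dagger$ the map $\Pi N$ is a submersion, and its derivative has the same nullspace as $N'$. Hence $N$ is constant on the local fibers of $\Pi N$. This yields $\cS$, together with the local estimate
\begin{equation}\label{eq:eb}
\dist(\vp,\cS)\leq C\norm{N(\vp)-\by}_\bY .
\end{equation}
Since the rank is constant, $N'(\vp)^\dagger$ is bounded near $\vp^\dagger$.

Let $\vp^k$ be close to $\vp^\dagger$, let $\vec q$ be a nearest point of $\cS$, and put $d_k=\|\vp^k-\vec q\,\|$ and $J=N'(\vp^k)$. Then $N(\vp^k)-\by^\delta=J(\vp^k-\vec q\,)+\mathbf z$ with $\norm{\mathbf z}_\bY\leq Cd_k^2+\delta$, and
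\[
N(\vp^k)+J(\vp^{k+1}-\vp^k)-\by^\delta=(I-JJ^\dagger)\mathbf z .
\]
By Taylor's formula and \eqref{eq:eb} there is $C_1\geq1$ with
\[
\|\vp^{k+1}-\vp^k\|\leq C_1(d_k+\delta),\qquad d_{k+1}\leq C_1(d_k^2+\delta).
\]
If $4C_1\rho\leq1$ and $4C_1^2\delta\leq1$, induction gives $d_k\leq\max\{2C_1\delta,\,2^{1-2^k}\rho\}$. The first $k$ steps have total length $O(\rho+k\delta)$. For small $\rho$ and $\delta_0$ the iterates therefore stay where the estimates are valid, for $k\leq k_*$ if $\delta>0$ and for all $k$ if $\delta=0$. This proves (ii). For $\delta=0$ the iterates converge to some $\vp^\infty\in\cS$, and $d_k\leq\|\vp^k-\vp^\infty\|\leq2C_1d_k$. This proves (i).
\end{proof}
The theorem does not say whether the images $\Psi(\vp)$, $\vp\in\cS$, are related to the true image. That depends on \eqref{eq:intersection}, to which we now turn.

\section{Neural network coders}\label{sec:nn}
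\subsection{Coders}
Throughout, $\sigma(t)=1/(1+e^{-t})$ is the sigmoid function.

\begin{definition}[Coders and deep coders]\label{de:coder}
Let $W\in\R^{m\times n}$ have the rows $w_1^T,\dots,w_m^T$, let $\theta\in\R^m$, and let $a$ range over a Euclidean space. A \emph{coder} is an operator
\begin{equation}\label{eq:coder}
\Psi(\vp)(x)=\Phi_a(h(x)),\qquad h_j(x)=\sigma(w_j\cdot x+\theta_j),\qquad \vp=(W,\theta,a)\in\R^{n_*},
\end{equation}
where $\Phi_a(h)$ is jointly analytic in $a$ and $h\in\R^m$. It is \emph{deep} if $m\geq n+1$ and
\[
a=(B,\beta,\tilde a),\qquad \Phi_a(h)=\Xi(\tilde a,Bh+\beta).
\]
Here the matrix $B$ and the vector $\beta$ are free parameters, $\Xi$ is analytic, and the functions $\Xi(\tilde a,\cdot)$ do not all belong to one space $\cP_d$.
\end{definition}

\begin{example}
Consider a fully connected network with a linear output layer and at least two hidden layers. Let the first layer have $m\geq n+1$ sigmoid neurons. Let the others have arbitrary widths and analytic non-polynomial activation functions, such as sigmoid, tanh, softplus, GELU or sine. This is a deep coder. Indeed, with small weights in the later hidden layers and a large output weight, $\Xi(\tilde a,\cdot)$ approximates the activation function of a second layer neuron up to a constant. Since $\tanh t=2\sigma(2t)-1$, a first layer of tanh neurons is covered by an invertible linear change of $(W,\theta,B,\beta)$. The shallow network $\Phi_a(h)=a\cdot h$ is a coder, but not a deep one.
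\end{example}

As in Sussmann's work on shallow networks \cite{Sus92}, we expand in the exponentials
\begin{equation}\label{eq:q}
q_j=\frac{h_j}{1-h_j}=e^{w_j\cdot x+\theta_j}.
\end{equation}
For $\bk\in\N_0^m$ we have
\begin{equation}\label{eq:moments}
\int q^{\bk}\,d\mu=e^{\theta\cdot\bk}\,\hat\mu(W^T\bk),\qquad
\int x\,q^{\bk}\,d\mu=e^{\theta\cdot\bk}\,\nabla\hat\mu(W^T\bk).
\end{equation}
A null vector of $F\Psi'$ thus produces linear relations among the values and gradients of $\hat\mu$ at the points $W^T\bk$. We will separate these relations into one for each point, and then show that they force an identity \eqref{eq:XR}. We write $\K$ for the field of quotients of analytic functions of $W\in\R^{m\times n}$.

\subsection{Linear independence in one variable}
\begin{lemma}\label{le:descartes}
\begin{enumerate}
\item Let $V$ be a space of compactly supported measures on $\R$ with $\dim V\geq k$. Let $u_1,\dots,u_k$ be distinct functions of the form $e^{\kappa x}$ or $xe^{\kappa x}$ with $\kappa>0$, where $xe^{\kappa x}$ occurs only together with $e^{\kappa x}$. Then the functionals $\mu\mapsto\int u_i(sx)\,d\mu(x)$ are linearly independent on $V$ for small $s>0$. If $V$ contains a measure of non-zero mass, one $u_i$ may be the constant $1$.
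\item Let $V$ be a space of measures on $\Omega$, let $S\subseteq\N_0^m\setminus\set0$ be finite, and let $r_2(V)\geq|S|$. If $\alpha_\bk\in\K$ and $\sum_{\bk\in S}\alpha_\bk(W)\hat\mu(W^T\bk)=0$ for all $\mu\in V$, then all $\alpha_\bk$ vanish.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $\mu_1,\dots,\mu_k\in V$ whose first non-zero moments have orders $l_1<\dots<l_k$. Then
\[
\int u_i(sx)\,d\mu_j=C_js^{l_j}\bigl(u_i^{(l_j)}(0)+O(s)\bigr),\qquad C_j\neq0,
\]
and $u_i^{(l)}(0)$ equals $\kappa^l$ or $l\kappa^{l-1}$. By Rolle's theorem a non-trivial combination of these $k$ functions of $l$ has at most $k-1$ real zeros (see \cite[Part V]{PolSze76}). Hence $\det(u_i^{(l_j)}(0))\neq0$. If the constant occurs, take $l_1=0$ and expand along its column.

(ii) Choose $\omega$ with $\dim\omega_\#V\geq|S|$, and $w\in(0,\infty)^m$ such that the numbers $w\cdot\bk$, $\bk\in S$, are distinct. By (i) some determinant $\det(\hat\mu_j(W^T\bk))_{j,\bk}$ is non-zero at $W=sw\omega^T$. It is therefore non-zero in $\K$.
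\end{proof}

For $n=1$ this already gives the exact rank.
\begin{theorem}[One variable]\label{th:1d}
Let $n=1$, let $\Psi$ be any coder, and let $F1\neq0$. Then, for almost every $\vp$,
\[
\rank F\Psi'(\vp)=\min\set{\rank F,\ \rank\Psi'(\vp)} .
\]
\end{theorem}
\begin{proof}
Choose $\vp=(W,\theta,a)$ such that all $w_j$ are positive and $T=\range{\Psi'(\vp)}$ has maximal dimension. The elements of $T$ are analytic on $\R$. Near $-\infty$ they are convergent series $\sum_\kappa(\alpha_\kappa+\beta_\kappa x)e^{\kappa x}$ over a discrete set of exponents $\kappa\geq0$, with $\beta_0=0$. Take a basis of $T$ with distinct dominant terms $e^{\kappa x}$ or $xe^{\kappa x}$, replace $x$ by $x-t$, and let $t\to\infty$.

If $u$ has the dominant term $e^{\kappa x}$, then $e^{\kappa t}u(x-t)\to e^{\kappa x}$. Suppose that $v=(x+\alpha)e^{\kappa x}+\dots$ is in the basis. If such a $u$ with the same $\kappa$ is in the basis too, then $e^{\kappa t}(v+(t-\alpha)u)(x-t)\to xe^{\kappa x}$. Otherwise we use $-t^{-1}e^{\kappa t}v(x-t)\to e^{\kappa x}$. All limits are locally uniform.

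Let $k=\min\set{\rank F,\dim T}$. We can select $k$ of the limits to which Lemma~\ref{le:descartes}(i) applies. For some $s>0$ and large $t$, the operator $F$ therefore has rank at least $k$ on $\set{u(s\,\cdot-t):u\in T}$. This space is the range of $\Psi'$ at $(sW,\theta-tW,a)$. The assertion follows by analyticity.
\end{proof}

\subsection{Separation of frequencies}
The next proof ends with the classical elimination of ridge functions by directional derivatives (see \cite{DiaSha84,Pin15}). What matters here is that the coefficients are variable and that the number of conditions imposed on $\mu$ does not depend on them.

\begin{lemma}\label{le:sep}
Let $S\subseteq\N_0^m\setminus\set0$ be finite. For $\bk\in S$ let $\alpha_\bk(W)\in\R$ and $y_\bk(W)\in\R^n$ be analytic in $W\in\R^{m\times n}$. For a measure $\mu$ put
\[
u_\bk(W)=\alpha_\bk(W)\,\hat\mu(W^T\bk)+y_\bk(W)\cdot\nabla\hat\mu(W^T\bk).
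\]
Almost every $W_0$ has the following property. Let $\mu$ be any measure such that $\sum_{\bk\in S}u_\bk\equiv0$ and such that all derivatives of $\hat\mu$ of order at most $(n+1)|S|$ vanish at the points $W_0^T\bk$, $\bk\in S$. Then $\sum_{\bk\in I}u_\bk\equiv0$ for every maximal class $I\subseteq S$ of proportional vectors.
\end{lemma}
\begin{proof}
For a class $I$ put
\[
U_I=\sum_{\bk\in I}u_\bk,\qquad o_I=(n+1)|I|,\qquad Z_I=\set{Y\in\R^{m\times n}:Y^T\bk=0\text{ for }\bk\in I}.
\]
Let $A_I(W)\in\R^{o_I}$ collect the coefficients $\alpha_\bk,y_\bk$ with $\bk\in I$. Then $U_I$ is the inner product of $A_I$ with a vector that is constant along $Z_I$.

Let $Y\in Z_I$. Any $o_I+1$ vectors in $\K^{o_I}$ are dependent. Hence for some $o\leq o_I$ there are $e_i\in\K$ with $\partial_Y^oA_I=\sum_{i<o}e_i\,\partial_Y^iA_I$. Consequently, for every $\mu$,
\begin{equation}\label{eq:ode}
\partial_Y^oU_I=\sum_{i<o}e_i\,\partial_Y^iU_I .
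\end{equation}
We require that $W_0$ is not a zero of any denominator of the $e_i$, for all $I$ and all $Y$ in a countable dense subset of $Z_I$. This excludes a null set.

Suppose that not all $U_I$ vanish. Let $d$ be the least of their orders at $W_0$, and let $P_I$ be the homogeneous Taylor term of degree $d$ of $U_I$. By assumption $d\geq(n+1)|S|$ and $\sum_IP_I=0$. The terms of degree $d-o$ in \eqref{eq:ode} give $\partial_Y^oP_I=0$. By continuity,
\begin{equation}\label{eq:ridge}
\partial_Y^{o_I}P_I=0\quad\text{for all }Y\in Z_I .
\end{equation}
Fix $I$ with $P_I\neq0$, and fix $\bk\in I$. For every other class $J$ choose $v_J\in\R^m$ orthogonal to $J$ with $v_J\cdot\bk=1$. For $y\in\R^n$ we have $v_Jy^T\in Z_J$. Thus
\[
\mathcal L_y=\prod_{J\neq I}\bigl(\partial_{v_Jy^T}\bigr)^{o_J}
\]
annihilates all $P_J$ with $J\neq I$, and hence also $P_I$.

Fix $v$ with $v\cdot\bk=1$, and use the coordinates $W-W_0=v\zeta^T+Y$ with $\zeta\in\R^n$ and $Y\in Z_I$. By \eqref{eq:ridge} the degree $d'$ of $P_I$ in $Y$ is less than $o_I$. Let $P^*$ be the part of $P_I$ of degree $d'$ in $Y$. It is homogeneous of degree $d-d'$ in $\zeta$. Each $\partial_{v_Jy^T}$ is the sum of $y\cdot\nabla_\zeta$ and a derivative along $Z_I$. The part of $\mathcal L_yP_I=0$ of degree $d'$ in $Y$ therefore reads
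\[
(y\cdot\nabla_\zeta)^{(n+1)|S|-o_I}P^*=0\quad\text{for all }y\in\R^n.
\]
Hence $d-d'<(n+1)|S|-o_I$. This gives $d<(n+1)|S|$, a contradiction.
\end{proof}

\subsection{Logarithmic derivatives on a grid}
We first recall a standard fact on Wronskians.

\begin{lemma}\label{le:jets}
Let $U$ be a space of analytic functions on a connected open set, which contains $\cP_d$ with codimension at most $k$. At the points of an open dense set, every non-zero $u\in U$ has order less than $d+k$.
\end{lemma}
\begin{proof}
Let $L_i(z)\subseteq U^*$ be spanned by the derivatives of order less than $i$ at $z$. Consider the open dense set on which $L_0,\dots,L_{d+k}$ have maximal dimension. Suppose that $L_i=L_{i+1}$ there. Then $L_i(z)$ contains the $z$-derivatives of its generators, so it is locally constant. It thus contains the evaluations at all points of an open set, and $L_i=U^*$. So the dimensions increase strictly until they reach $\dim U$. Since $\dim L_d=\dim\cP_d$, we get $L_{d+k}=U^*$.
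\end{proof}

In the application of the next lemma, the space $E$ accounts for all parameters other than $W$. Only its dimension enters. This is why the later layers of a deep coder can be arbitrary.

\begin{lemma}\label{le:rigid}
Let $g\in\N$ and $K=(g+1)n(n+1)$. Let $\Gamma\subseteq\R^n$ be a finite set on which no non-zero element of $\cP_K$ vanishes identically. Let $E\subseteq\R^\Gamma$ be a subspace with $\dim E\leq g$, and let $V\neq\set0$. Then almost every affine map $\tau:\R^n\to\R^n$ has the following property. If $X$ is an affine vector field, $e\in E$, and
\begin{equation}\label{eq:grid}
(X\cdot\nabla\hat\mu)(\tau(t))=e(t)\,\hat\mu(\tau(t))\quad\text{for all }t\in\Gamma,\ \mu\in V,
\end{equation}
then $X$ satisfies \eqref{eq:XR} with some polynomial $R$.
\end{lemma}
\begin{proof}
Put $k=n(n+1)$ and $E_d=\set{P\in\cP_d:P|_\Gamma\in E}$. We have $E_0=\set0$ and $\dim E_K\leq g$. So one of the $g+1$ inclusions $E_0\subseteq E_k\subseteq\dots\subseteq E_K$ is an equality, say $E_d=E_{d+k}$.

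Fix $0\neq\mu\in V$ and let
\[
U=\cP_d+\set{X\cdot\nabla\hat\mu/\hat\mu:\ X\text{ affine}} .
\]
This space contains $\cP_d$ with codimension at most $k$. For invertible $\tau$ such that $\hat\mu$ has no zero in $\tau(\Gamma)$, let $\Lambda_\tau:U\to\R^\Gamma/E$ map $u$ to the class of $(u\circ\tau)|_\Gamma$. Clearly $E_d\circ\tau^{-1}\subseteq\nulls{\Lambda_\tau}$. We claim that equality holds for almost every $\tau$.

By Lemma~\ref{le:jets} there are a point $\zeta_0$ with $\hat\mu(\zeta_0)\neq0$ and a basis $(u_i)$ of $U$ whose lowest homogeneous Taylor terms $P_i$ at $\zeta_0$ are linearly independent and have degrees $d_i<d+k$. The classes of the $P_i$ in $\R^\Gamma/E$ span a space of dimension at least $\dim U-\dim E_{d+k}$. For $\tau_\ve(t)=\zeta_0+\ve t$ we have $\ve^{-d_i}u_i\circ\tau_\ve\to P_i$ as $\ve\to0$. Hence
\[
\rank\Lambda_\tau\geq\dim U-\dim E_{d+k}=\dim U-\dim E_d
\]
for $\tau=\tau_\ve$ with small $\ve$. After multiplication by $\prod_{t\in\Gamma}\hat\mu(\tau(t))$ the map $\Lambda_\tau$ is analytic in $\tau$. So the inequality holds for almost every $\tau$, which proves the claim.

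The pairs $(X,R)$ with $R\in\cP_K$ form a finite-dimensional space. Hence there are finitely many non-zero $\mu_j\in V$ such that, for these pairs, \eqref{eq:XR} holds on $V$ as soon as it holds for the $\mu_j$. Let $\tau$ satisfy the claim for each $\mu_j$. Then \eqref{eq:grid} implies that $R_j=X\cdot\nabla\hat\mu_j/\hat\mu_j$ belongs to $\cP_d\subseteq\cP_K$. All $R_j\circ\tau$ agree with $e$ on $\Gamma$, so the $R_j$ coincide.
\end{proof}

\subsection{Linear independence of the measured derivatives}
From now on $\Psi$ is a deep coder. Put $D_j=h_j(1-h_j)\partial_{h_j}=q_j\partial_{q_j}$. Let $\cG_a$ be the space of functions of $h\in\R^m$ spanned by $1$, the functions $D_j\Phi_a$, and the partial derivatives of $\Phi_a$ with respect to $a$. Then $\range{\Psi'(\vp)}+\R$ is the range of the linear map
\begin{equation}\label{eq:T}
T_{\vp}(G,\dot W)=G(h(x))+\sum_{j=1}^m(\dot w_j\cdot x)\,(D_j\Phi_a)(h(x)),\qquad G\in\cG_a,\ \dot W\in\R^{m\times n}.
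\end{equation}
Define $g$ by $g+1=\max_a\dim\cG_a$. Then $g\geq1$ and $g+mn\leq n_*$.

The functions $\partial_{h_j}\Phi_a$ and $h_j\partial_{h_j}\Phi_a$ are combinations of derivatives with respect to $\beta$ and $B$. Hence $\cG_a$ contains them, and also $h_j^2\partial_{h_j}\Phi_a$. It follows that
\begin{equation}\label{eq:transl}
\cG_{(B,\beta+Bz,\tilde a)}=\set{G(\cdot+z):G\in\cG_{(B,\beta,\tilde a)}}\quad\text{for all }z\in\R^m .
\end{equation}

Let $V$ be a space of measures of mass zero. We denote by $\varrho(V,\vp)$ the rank of the pairing between $V$ and $\range{\Psi'(\vp)}$. The \emph{defect} of $V$ is
\[
\defect(V)=g+mn-\max_{\vp}\varrho(V,\vp)\geq0 .
\]
The following proposition is the core of the paper.

\begin{proposition}\label{pr:key}
There is an integer $M_0\leq C\,n_*^{(n+1)(n+2)}$, where $C$ depends only on $n$, with the following property. Every space $V$ of measures of mass zero with $r(V)>M_0$ has a subspace $V'$ of codimension at most $M_0$ such that
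\[
\defect(V)\leq\dim\sym(V') .
\]
\end{proposition}
\begin{proof}
Let $K=(g+1)n(n+1)$ and $L=2n(g+K)$, and put
\[
\Gamma=\set{2g+1,\,2g+3,\,\dots,\,2g+2K-1}^n .
\]
No non-zero element of $\cP_K$ vanishes on $\Gamma$. We split vectors with $m$ components as $\bk=(\bk',\bk'')$, where $\bk'$ consists of the first $n+1$ components. The unit vectors of $\R^m$ are $\be_j=(\be_j',\be_j'')$, and $|\cdot|$ is the sum of the components of a multi-index.

\medskip\noindent\emph{Step 1: Choice of $a$ and of a basis of $\cG_a$.}
Near $h=0$ expand $\Phi_a=\sum_\bk c_\bk(a)q^\bk$ in the variables \eqref{eq:q}. The coefficient $c_\bk$ is analytic in $a$ and polynomial in $B$. If all columns of $B$ equal a vector $v$, its part of degree $|\bk|$ in $v$ is $(v\cdot\nabla_\beta)^{|\bk|}\Xi(\tilde a,\beta)/\bk!$. By Definition~\ref{de:coder} this does not vanish identically. So we can fix $a$ with
\begin{equation}\label{eq:ck}
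\dim\cG_a=g+1,\qquad c_\bk\neq0\ \text{ for }|\bk|\leq L+2 .
\end{equation}

Expand the elements of $\cG_a$ in powers of $h''$, ordered lexicographically. For an exponent $\lambda$ consider those $G\in\cG_a$ in which no power smaller than $(h'')^\lambda$ occurs. Let $\cG^\lambda$ be the space of their coefficients of $(h'')^\lambda$. These are spaces of analytic functions of $h'\in\R^{n+1}$, and their dimensions add up to $g+1$. By \eqref{eq:transl}, a translation of $h'$ is achieved by a change of $a$. A small translation preserves \eqref{eq:ck}. By Lemma~\ref{le:jets} with $d=0$ we may therefore assume that every non-zero element of every $\cG^\lambda$ has order at most $g$ at $h'=0$.

Since $h_j=q_j(1+O(q_j))$, passing from $h$ to $q$ changes neither the least powers nor the lowest homogeneous terms. Choose in each $\cG^\lambda$ a basis with linearly independent lowest homogeneous terms, taking $1$ as a basis element of $\cG^0$. Lift these bases to a basis $1,G^1,\dots,G^g$ of $\cG_a$. Let
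\[
H^\nu=\sum_{\bk''=\lambda_\nu}H^\nu_\bk\,q^\bk
\]
be the part of $G^\nu$ with the least power $\lambda_\nu$ of $q''$, and put $H^\nu_\bk=0$ for $\bk''\neq\lambda_\nu$. Let $d_\nu$ be the least value of $|\bk'|$ in $H^\nu$. By construction $H^\nu_0=0$ and $d_\nu\leq g$, and
\begin{equation}\label{eq:indep}
\text{the polynomials }\sum_{|\bk'|=d_\nu}H^\nu_\bk q^\bk,\quad\nu=1,\dots,g,\quad\text{are linearly independent.}
\end{equation}
In $D_j\Phi_a=\sum_\bk k_jc_\bk q^\bk$ the least power of $q''$ is $\be_j''$, and the least value of $|\bk'|$ is $|\be_j'|$.

\medskip\noindent\emph{Step 2: A matrix of power series.}
Consider the matrix with one row for each $\mu\in V$ and with the $g+mn$ columns
\begin{equation}\label{eq:matrix}
\sum_{\bk}\ve^{|\bk'|-d_\nu}H^\nu_\bk\,\hat\mu(W^T\bk),\qquad
\sum_{\bk''=\be_j''}\ve^{|\bk'|-|\be_j'|}\,k_jc_\bk\,\partial_i\hat\mu(W^T\bk),
\end{equation}
where $\nu\leq g$, $j\leq m$ and $i\leq n$. Its entries belong to $\K[[\ve]]$. We claim that its rank over the field $\K((\ve))$ is at most $\max_{\vp}\varrho(V,\vp)$.

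Indeed, by \eqref{eq:moments} the pairings of $\mu$ with $G^\nu(h(x))$ and $x_i(D_j\Phi_a)(h(x))$ are power series in $z=(e^{\theta_1},\dots,e^{\theta_m})$. For each $W$ they converge for small $z$. A minor of these pairings of size greater than $\max_{\vp}\varrho(V,\vp)$ vanishes for all small positive $z$, and hence as a power series. The lexicographic order is compatible with addition. So we may keep in each column only the power $\lambda_\nu$ or $\be_j''$ of $z''$, and the minor still vanishes. Putting $z_1=\dots=z_{n+1}=\ve$ and dividing the columns by monomials gives \eqref{eq:matrix}. This proves the claim.

The nullspace of \eqref{eq:matrix} over $\K((\ve))$ thus has dimension at least $\defect(V)$. Take a basis of it, select a maximal minor of least order in $\ve$, and normalize the corresponding submatrix to the identity. By Cramer's rule all entries then lie in $\K[[\ve]]$. We obtain $\defect(V)$ null vectors
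\begin{equation}\label{eq:null}
\sum_{l\geq0}\ve^l(\gamma^l,\dot W^l),\qquad\gamma^l\in\K^g,\quad\dot W^l\in\K^{m\times n},
\end{equation}
whose constant terms are linearly independent over $\K$. After multiplication by a common denominator, the coefficients with $l\leq L$ are analytic in $W$. Coefficients with negative index are set to zero.

For each null vector, the coefficient of $\ve^l$ gives
\begin{equation}\label{eq:level}
\sum_\bk\Bigl(\alpha^l_\bk\,\hat\mu(W^T\bk)+y^l_\bk\cdot\nabla\hat\mu(W^T\bk)\Bigr)=0\quad\text{for all }\mu\in V,
\end{equation}
where
\begin{equation}\label{eq:coeff}
\alpha^l_\bk=\sum_{\nu=1}^gH^\nu_\bk\,\gamma_\nu^{\,l+d_\nu-|\bk'|},\qquad
y^l_\bk=c_\bk\sum_{j:\ \be_j''=\bk''}k_j\,\dot w_j^{\,l+|\be_j'|-|\bk'|} .
\end{equation}
Only indices at most $l$ contribute to \eqref{eq:coeff}, and both expressions vanish for $|\bk'|>l+g$. For $l\leq L$ the sum \eqref{eq:level} therefore runs over
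\[
S=\set{\bk\neq0:\ |\bk'|\leq L+g,\ \ \bk''\in\set{\lambda_1,\dots,\lambda_g,\be_1'',\dots,\be_m''}} .
\]
We put $M_0=|S|\,((n+1)|S|+1)^n$. This number does not depend on $V$. Since $|S|\leq n_*(L+g+1)^{n+1}$, it satisfies the stated bound.

Even the matrices $\dot W^0$ of the null vectors \eqref{eq:null} are linearly independent over $\K$. Otherwise a $\K$-linear combination of the null vectors has $\dot W^0=0$ and $\gamma^0\neq0$. For this combination all $y^0_\bk$ vanish, whereas some $\alpha^0_\bk$ is non-zero by \eqref{eq:indep}. Since $r_2(V)\geq|S|$, equation \eqref{eq:level} with $l=0$ then contradicts Lemma~\ref{le:descartes}(ii).

\medskip\noindent\emph{Step 3: Separation.}
Choose $W_0$ for which Lemma~\ref{le:sep} applies to all the finitely many equations \eqref{eq:level} with $l\leq L$. Let $V'$ consist of those $\mu\in V$ which satisfy the vanishing conditions of that lemma. Its codimension is at most $M_0$, so $r_1(V')\geq1$.

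Let $(j,\iota)$ be one of the pairs $(n+1,1)$, $(n+1,2)$, $(n+2,1),\dots,(m,1)$. For $t\in\Gamma$ put
\[
\bk=\bk(t)=(t,0,\dots,0)+\iota\be_j,\qquad l=|\bk'|-|\be_j'|\leq L .
\]
The entries of $\bk$ have no common divisor, because those of $t$ are odd. Any other multi-index proportional to $\bk$ is thus $s\bk$ with an integer $s\geq2$. Since $|\bk'|>g$, we have $s|\bk'|>l+g$. So $\bk$ is the only element of its class which occurs in equation \eqref{eq:level} with this $l$. Lemma~\ref{le:sep}, together with \eqref{eq:ck} and \eqref{eq:coeff}, gives
\begin{equation}\label{eq:single}
\Bigl(\sum_{i:\ \be_i''=\be_j''}k_i\,\dot w_i^0\Bigr)\cdot\nabla\hat\mu(W^T\bk)
=-\Bigl(\sum_{\nu=1}^g\gamma_\nu^{\,d_\nu-|\be_j'|}\,\frac{H^\nu_\bk}{c_\bk}\Bigr)\hat\mu(W^T\bk)
\end{equation}
for all $W$, all $\mu\in V'$ and all $t\in\Gamma$. The index $d_\nu-|\be_j'|$ does not depend on $t$. As a function of $t$, the factor on the right hand side therefore lies in
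\[
E_{j,\iota}=\operatorname{span}\set{t\mapsto H^\nu_{\bk(t)}/c_{\bk(t)}:\ \nu=1,\dots,g}\subseteq\R^\Gamma .
\]
This space has dimension at most $g$ and is independent of $W$.

\medskip\noindent\emph{Step 4: The symmetries appear.}
Let $Q$ and $\dot Q$ be the $n\times n$ matrices with the columns $w_1,\dots,w_n$ and $\dot w_1^0,\dots,\dot w_n^0$. Then $W^T\bk(t)=\tau(t)$, where $\tau(t)=Qt+\iota w_j$. The map $W\mapsto\tau$ is linear and onto the space of affine maps. We can therefore fix $W$ such that
\begin{itemize}
\item $Q$ is invertible,
\item the values of the $\defect(V)$ matrices $\dot W^0$ at $W$ are linearly independent over $\R$, and
\item for each pair $(j,\iota)$ the map $\tau$ has the property of Lemma~\ref{le:rigid} with respect to $E_{j,\iota}$ and $V'$.
\end{itemize}
For one of the null vectors put $A^T=\dot QQ^{-1}$ and $y=\dot w^0_{n+1}-A^Tw_{n+1}$. Then \eqref{eq:single} is of the form \eqref{eq:grid} with
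\[
X(\zeta)=A^T\zeta+\iota y\quad\text{for }j=n+1,\qquad X(\zeta)=\dot w_j^0\quad\text{for }j>n+1 .
\]
By Lemma~\ref{le:rigid} each of these fields satisfies \eqref{eq:XR} on $V'$ with some polynomial. This property is linear in $X$. Using both $\iota=1$ and $\iota=2$, we obtain it separately for the constant field $y$ and for $A^T\zeta$.

By Lemma~\ref{le:poly} we have $y=0$ and $\dot w_j^0=0$ for $j>n+1$, and $A$ is the linear part of an element of $\sym(V')$. Thus
\[
(\dot w_1^0,\dots,\dot w_m^0)=(A^Tw_1,\dots,A^Tw_{n+1},0,\dots,0).
\]
The matrices of this form make up a space of dimension at most $\dim\sym(V')$. It contains $\defect(V)$ linearly independent elements, and the proof is complete.
\end{proof}

\begin{theorem}[Nullspace of the coded operator]\label{th:main}
For every $n$ there is a constant $C_n$ such that the following holds. Let $\Psi$ be a deep coder with $n_*$ parameters, let $M=C_nn_*^{(n+1)(n+2)}$, and let $F:\bX\to\bY$ be linear and bounded with $r(F)\geq M$. Then there are a subspace $V\subseteq V_F$ of codimension less than $M$ and an open set $\cD\subseteq\R^{n_*}$ of full measure such that
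\begin{equation}\label{eq:main}
\nulls F\cap\range{\Psi'(\vp)}\subseteq\set{c+\xi\cdot\nabla\Psi(\vp):\ c\in\R,\ \xi\in\sym(V)}\quad\text{for all }\vp\in\cD .
\end{equation}
In particular the intersection has dimension at most $1+n(n-1)/2$. It is trivial if $F$ is $M$-asymmetric and $F1\neq0$.
\end{theorem}
By Lemma~\ref{le:infinite} the theorem applies to every bounded operator of infinite rank on $L^2(\Omega)$, whatever the size of the network.
\begin{proof}
Put $s=n(n-1)/2$ and choose $C_n$ such that $M\geq2+(s+1)M_0$.

First let $V$ be any space of measures of mass zero with $r_1(V)\geq1$. Let $Z(V,\vp)$ be the space of pairs $(G,\dot W)\in(\cG_a/\R)\times\R^{m\times n}$ for which $T_{\vp}(G,\dot W)$ is annihilated by $V$. Then
\begin{equation}\label{eq:count}
\dim Z(V,\vp)\leq g+mn-\varrho(V,\vp).
\end{equation}
For $\xi(x)=Ax+b$ we have
\[
\xi\cdot\nabla\Psi(\vp)=T_{\vp}\Bigl(\sum_j(w_j\cdot b)D_j\Phi_a,\ WA\Bigr).
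\]
If $W$ has rank $n$, then by Lemma~\ref{le:rot} this formula embeds $\sym(V)$ into $Z(V,\vp)$. Hence $\dim\sym(V)\leq\defect(V)$.

Now let $V_0$ consist of the measurements of mass zero, and define $V_{i+1}=V_i'$ for $i=0,\dots,s$ by Proposition~\ref{pr:key}. This is possible because $r(V_i)\geq M-1-iM_0$. We obtain
\[
0\leq\dim\sym(V_0)\leq\defect(V_0)\leq\dim\sym(V_1)\leq\dots\leq\defect(V_s)\leq\dim\sym(V_{s+1})\leq s .
\]
So $\dim\sym(V_i)=\defect(V_i)$ for some $i\leq s$. Put $V=V_i$, and let $\cD$ be the set where $\varrho(V,\cdot)$ is maximal and $W$ has rank $n$. For $\vp\in\cD$, inequality \eqref{eq:count} shows that the embedding of $\sym(V)$ into $Z(V,\vp)$ is onto. Every element of $\nulls F$ is annihilated by $V$, so \eqref{eq:main} follows.
\end{proof}

\subsection{Local convergence of the Gauss-Newton method}
We now combine Theorems~\ref{th:gn} and~\ref{th:main}.

\begin{theorem}[Local recovery]\label{th:conv}
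Let $\Psi$, $F$, $M$ and $V$ be as in Theorem~\ref{th:main}, and let $N=F\circ\Psi$. Let $\vp^\dagger$ belong to a suitable open set of full measure, and put $\bx^\dagger=\Psi(\vp^\dagger)$ and $\by=F\bx^\dagger$. Let $[\bx^\dagger]$ be the set of functions $\bx^\dagger\circ O+c$, where $c\in\R$ and $O$ is a rotation preserving every $\mu\in V$. Then there are $C,\rho,\delta_0>0$ such that the following holds for $\|\vp^0-\vp^\dagger\|\leq\rho$.
\begin{enumerate}
\item For exact data the iterates \eqref{eq:gn} converge quadratically to a solution $\vp^\infty$ of \eqref{eq:coded} with $\Psi(\vp^\infty)\in[\bx^\dagger]$.
\item For $0<\delta\leq\delta_0$ and $k_*=\lceil\log_2\log_2(1/\delta)\rceil$, the image $\Psi(\vp^{k_*})$ has distance at most $C\delta$ from $[\bx^\dagger]$ in $C(\Omega)$.
\end{enumerate}
If $F$ is $M$-asymmetric and $F1\neq0$, then $[\bx^\dagger]$ can be replaced by $\set{\bx^\dagger}$. If in addition $\Psi$ is a fully connected tanh network, then $\vp^\infty=\vp^\dagger$ and $\|\vp^{k_*}-\vp^\dagger\|\leq C\delta$.
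\end{theorem}
\begin{proof}
Remove from $\cD$ the closed null set on which $N'(\vp)$, $\Psi'(\vp)$, or the linear map $(c,\xi)\mapsto c+\xi\cdot\nabla\Psi(\vp)$ on $\R\times\sym(V)$ fails to have maximal rank. For $\vp^\dagger\in\cD$, Theorem~\ref{th:gn} applies with $\cS\subseteq\cD$. Since $\Psi$ is locally Lipschitz continuous, it remains to show that $\Psi(\cS)\subseteq[\bx^\dagger]$.

Let $\vp(s)$, $0\leq s\leq1$, be a smooth path in $\cS$ starting at $\vp^\dagger$, and let $f_s=\Psi(\vp(s))$. Then $F\partial_sf_s=0$. By \eqref{eq:main},
\[
\partial_sf_s=c_s+\xi_s\cdot\nabla f_s,\qquad c_s\in\R,\ \xi_s\in\sym(V).
\]
Because of the constant rank we can choose $(c_s,\xi_s)$ continuous in $s$. By analyticity the equation holds on all of $\R^n$. Let $O_s$ be the flow of the time-dependent field $-\xi_s$. It consists of rotations that preserve every $\mu\in V$. Since $\partial_s(f_s\circ O_s)=c_s$, we get $f_1=\bx^\dagger\circ O_1^{-1}+\int_0^1c_s\,ds$.

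If $\sym(V)=\set0$ and $F1\neq0$, then $\partial_sf_s=0$. Finally, \cite[Theorem 1.3]{GroTro26} states that for a fully connected tanh network $\Psi'(\vp)$ is injective if and only if every hidden neuron has non-zero incoming and outgoing weight vectors, and no two neurons of one layer have the same incoming weights and bias up to a common sign. This holds almost everywhere, and hence on $\cD$. In that case $\cS=\set{\vp^\dagger}$.
\end{proof}

\begin{corollary}[Nonlinear operators]\label{co:nonlinear}
Let $\Psi$ be a deep coder with a linear output layer, and let $\mathcal F:\bX\to\bY$ be analytic. Assume that $F=\mathcal F'(0)$ is $M$-asymmetric, with $r(F)\geq M$ and $F1\neq0$. Then the conclusions of Theorem~\ref{th:conv} hold for $N=\mathcal F\circ\Psi$ and $\by=\mathcal F(\bx^\dagger)$, with $\set{\bx^\dagger}$ in place of $[\bx^\dagger]$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main} there is $\vp$ such that $T=\range{\Psi'(\vp)}$ has maximal dimension and $F$ is injective on $T$. Multiplying the output layer by $\ve\neq0$ gives a parameter $\vp_\ve$ with $\Psi(\vp_\ve)=\ve\Psi(\vp)$ and $\range{\Psi'(\vp_\ve)}=T$. For small $\ve$ the operator $\mathcal F'(\ve\Psi(\vp))$ is still injective on $T$. Hence $N'$ and $\Psi'$ have the same maximal rank. By analyticity they have the same nullspace on an open set of full measure. There Theorem~\ref{th:gn} applies, and $\Psi$ is constant on $\cS$.
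\end{proof}

By Examples~\ref{ex:xray} and~\ref{ex:eit}, almost every deep tanh network with at least $n+1$ first layer neurons is thus recovered locally from an arbitrarily narrow part of one X-ray projection. As a log-conductivity, it is recovered locally from the current generated by any one prescribed non-constant voltage.

The next example shows that the second hidden layer is needed.

\begin{example}[Shallow coders]\label{ex:shallow}
Let $n=2$, let $x_0$ be the center of $\Omega$, and define
\[
(Ff)(s)=\int_0^{2\pi}f\bigl(x_0+s(\cos\phi,\sin\phi)\bigr)\cos\phi\,d\phi,\qquad0<s<\tfrac12 .
\]
This is a bounded operator of infinite rank from $L^2(\Omega)$ to $L^2(s\,ds)$. Its measurements have densities $\psi(s)\cos\phi$. The convex hull of the support of a non-zero one is a disc with center $x_0$. An affine flow that preserves such a measure thus consists of Euclidean rotations about $x_0$, and the factor $\cos\phi$ forces it to be trivial. So $F$ is asymmetric, and a deep coder generically loses at most the additive constant.

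Now consider a shallow network with $m$ neurons $\alpha_j\sigma(w_j\cdot(x-x_0)+b_j)$, and let $\phi_j$ be the polar angle of $w_j$. The substitution $\phi\to\phi+\phi_j$ shows that the data of the $j$-th neuron depend only on $\norm{w_j}$, $b_j$ and $\alpha_j\cos\phi_j$. At almost every parameter each neuron can therefore be turned separately, with a compensating change of $\alpha_j$, without changing the data. Since $\Psi'(\vp)$ is injective almost everywhere \cite{Fuk96}, the intersection \eqref{eq:intersection} has dimension at least $m$. The proof of Proposition~\ref{pr:key} breaks down at \eqref{eq:ck}, because all mixed coefficients $c_\bk$ of a shallow network vanish.
\end{example}

\begin{remark}[The remaining restrictions]\label{re:limits}
\begin{itemize}
\item Rotations do occur. If $F$ takes the circular means about $x_0$, then every rotation of a network about $x_0$ has the same data.
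\item A condition such as the one on $r_1$ is needed. If all measurements are supported in a hyperplane $\set{\ell=0}$, then a multiple of $\ell$ can be added to the argument of each first layer neuron.
\item The exceptional set must depend on $F$. For any given $\vp$, the orthogonal projection of $L^2(\Omega)$ onto $\range{\Psi'(\vp)}^\perp$ has infinite rank and annihilates $\range{\Psi'(\vp)}$.
\item Uniqueness is only local. The X-ray projection along the first axis does not distinguish a network from its reflection under $x_1\mapsto1-x_1$.
\end{itemize}
\end{remark}

\subsection*{Conclusion}
For deep coders, generic local recovery by the Gauss-Newton method does not require an injective forward operator. A sufficiently large effective rank is enough, and the only possible local ambiguities are additive constants and rotations. For $n\geq2$ we have not determined the least admissible effective rank, and we do not expect the exponent $(n+1)(n+2)$ to be optimal. Quantitative bounds for the stability constants and for the radius of convergence also remain open.

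\end{document}
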